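# Learning Finite Two-Layer ReLU Networks from Conditional Moment Restrictions by Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

We study instrumental variable estimation with a two-layer ReLU network of unrestricted width. Convergence rates for this problem normally require a quantitative bound on ill-posedness. We show that weight decay removes this requirement when the structural function is itself a finite two-layer ReLU network on a cube. Suppose that the conditional density of the explanatory variable given the instrument is bounded, continuous, and complete for signed measures. Then, with a penalty level of order $n^{-1/2}$ and a free affine term, every near-minimizer of a kernel moment objective has $L^1$ error $O_p(n^{-1/2})$ and mean squared error $O_p(n^{-3/4})$. These exponents do not depend on the width, the dimension, or the degree of ill-posedness, and they are locally minimax optimal at every non-affine network. The constants depend on the structural function and the design. We give a version for importance weighting, and one for identified, bounded, monotone restrictions with a complete linearization, such as quantile restrictions. For smooth designs, we also show that a good moment fit under a slack norm constraint guarantees no polynomial rate, and that estimators linear in the outcome attain no polynomial rate at a generic single neuron.

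## 1 Introduction

Suppose that a utility wants to know how electricity use responds to its price. The response may change slope at a few unknown thresholds, as households switch appliances or fuels. Prices also move with unobserved demand shocks, so a regression of use on price is confounded. A cost shifter, such as the price of gas, can serve as an instrumental variable (IV). The response is then determined by a conditional moment restriction, and estimating it without a fixed functional form is nonparametric IV (NPIV) regression (Newey and Powell, 2003).

NPIV is ill-posed: very different functions can have almost the same conditional mean given the instrument. In Gaussian-like designs, the best rates over finitely smooth functions are logarithmic (Chen and Reiss, 2011). Neural networks are a natural model for a response with unknown thresholds, but it has been unclear whether they can escape this difficulty.

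Kato et al. (2022) point out that overparameterization is a particular danger here. A wide network can satisfy the empirical moments while staying far from the structural function, and they offer a heuristic remedy. Their bound on the mean squared error (MSE) multiplies a bound on the projected MSE by a measure of ill-posedness $\tau$ of the hypothesis class. As we will see, one spare neuron already makes $\tau$ infinite. This leaves open whether an overparameterized network can learn the structural function itself at a useful rate.

In this paper, we show that ordinary weight decay achieves this when the structural function is a finite two-layer ReLU network. Its width need not be known, and the fitted network can be arbitrarily wider. We ask only that the instrument be complete for signed measures, with a bounded continuous conditional density. Completeness is a qualitative condition and allows arbitrarily severe ill-posedness.

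Our contributions are the following.

(i) We prove a width-free stability inequality that takes the place of $\tau$ (Proposition 1).

(ii) We obtain $L^1$ error $O_p(n^{-1/2})$ and MSE $O_p(n^{-3/4})$ without estimating a first stage. We also give a rate for the importance weighting objective (Theorem 1).

(iii) We obtain the root-$n$ $L^1$ rate and the same MSE for identified, bounded, monotone nonlinear restrictions, including quantile IV, when the linearized restriction is complete (Theorem 2).

(iv) We prove that the rates are locally optimal at non-affine networks. For smooth designs, we show that neither a slack norm constraint nor a linear estimator guarantees any polynomial rate (Theorem 3).

To our knowledge, these are the first polynomial rates in a strong norm for NPIV with networks of unrestricted width that use no link or source condition. The constants are not explicit and depend on the structural function. Theorem 3 shows that this dependence cannot be removed.

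## 2 Setup and notation

We observe $n$ i.i.d. copies of $(Y,X,Z)$, where $Y\in\mathbb R$, $X\in\mathcal X=[-1,1]^d$ and $Z\in\mathbb R^{d_Z}$. Let $P$ be the law of $W=(Y,X)$, let $Q$ be the law of $Z$, and let $\mathbb E_n$ denote the sample average. Except in Section 5.3, the model is
$$Y=f^*(X)+\varepsilon,\qquad \mathbb E[\varepsilon\mid Z]=0,\qquad \mathbb E[\varepsilon^2]<\infty. \tag{1}$$

The norms $\|\cdot\|_s$ and the inner product $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure on $\mathcal X$. With $p(x|z)$ the conditional density of $X$ given $Z$, put
$$Th(z)=\int h(x)p(x|z)\,dx,\qquad T^*g(x)=\int g(z)p(x|z)\,dQ(z).$$
Then $\langle T^*g,h\rangle=\mathbb E[g(Z)h(X)]$. The projected MSE is $\mathcal L(f)=\|T(f-f^*)\|^2_{L^2(Q)}$.

**Definition 1.** A kernel $q(x|z)$ is *complete* if it is bounded, measurable in $z$ and continuous in $x\in\mathcal X$, and if no nonzero finite signed measure $\nu$ on $\mathcal X$ satisfies $\int q(x|z)\,d\nu(x)=0$ for $Q$-almost every $z$.

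**Assumption 1.** The conditional density $p(x|z)$ is complete.

This is somewhat stronger than the usual completeness condition, which considers only measures with densities. As an example, let $p(x|z)\propto p_0(x)\exp(x^\top\mu(z))$, where $p_0$ is continuous and positive, $\mu$ is bounded, and the support of $\mu(Z)$ has an interior point. If $\nu$ is as in the definition, the Laplace transform of $p_0\,d\nu$ is entire and vanishes on an open set, so $\nu=0$. The example covers Gaussian first stages truncated to the cube.

**Networks.** Let $\sigma(t)=\max\{t,0\}$. A *network* is a function on $\mathcal X$ of the form
$$f(x)=\ell_0(x)+\sum_{i=1}^k v_i\,\sigma(u_i^\top x-c_i),$$
where $\ell_0$ is affine and $k$ is finite but arbitrary. Its weight decay is $\frac12\sum_i(v_i^2+|u_i|^2)$. The affine term and the biases are not penalized.

Call an affine function *unit* if its gradient has length one. By rescaling, merging, and using $\sigma(-t)=\sigma(t)-t$, every network can be put in the *reduced form*
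$$f=\ell_0+\sum_i a_i\sigma(\ell_i).$$
Here $\ell_0$ may have changed, $a_i\ne0$, and the $\ell_i$ are unit. The hyperplanes $\{\ell_i=0\}$ are distinct and meet the interior of $\mathcal X$. These hyperplanes and the $a_i$ describe the jumps of $\nabla f$, so they are determined by $f$. Since $(v^2+|u|^2)/2\ge|v||u|$, with equality after rescaling, the least weight decay over all parameterizations of $f$ is
$$R(f)=\sum_i|a_i|.$$

**Assumption 2.** The structural function is a network, with unknown reduced form $f^*=\ell_0^*+\sum_{j=1}^{k^*}a_j^*\sigma(\ell_j^*)$.

Constants $c,C>0$ may depend on $f^*$ and on the design, but never on $n$ or on the fitted network. Because $p(x|z)$ is bounded, our upper bounds also hold in the $L^s$ norms of the law of $X$.

## 3 Preliminaries and literature review

### 3.1 Ill-posedness in conditional moment restrictions

Classical rates rely on a link condition, which ties the decay of $T$ to a smoothness scale (Hall and Horowitz, 2005; Chen and Reiss, 2011). Results for general function classes use either a measure of ill-posedness (Chen and Pouzo, 2012; Dikkala et al., 2020; Kato et al., 2022) or a source condition (Bennett et al., 2023; Li et al., 2024; Ghassami et al., 2025). Chetverikov and Wilhelm (2017) showed that a monotonicity constraint can give fast rates near constant functions. Our results are similar in being local to special structural functions, but impose no shape restriction.

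For nonlinear restrictions, an injective derivative does not by itself give even local identification (Chen et al., 2014). Rates for quantile IV therefore also restrict the nonlinear remainder relative to the derivative (Horowitz and Lee, 2007; Chen and Pouzo, 2012).

### 3.2 Approaches with neural networks

Kim et al. (2025) prove that deep feature IV is minimax optimal over Besov balls under polynomial link conditions. They also obtain a polynomial gap between it and fixed-feature methods. Chen et al. (2025) give optimization and generalization guarantees for two-stage least squares with mean-field networks. Our setting includes severe ill-posedness, where we find a gap between the root-$n$ rate and no polynomial rate at all.

### 3.3 Sparse regularization

**Weight decay.** The identity between weight decay and $R$, and its link to the Radon transform, are known (Savarese et al., 2019; Ongie et al., 2020; Parhi and Nowak, 2021).

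**Dual certificates.** Certificates with quadratic decay are a standard tool in super-resolution (Candès and Fernandez-Granda, 2013; Duval and Peyré, 2015). Akiyama and Suzuki (2021) and Del Grande et al. (2026) use certificates for ReLU networks in ordinary regression. For an inverse problem, the existence of a certificate in the range of the adjoint is a source condition (Burger and Osher, 2004).

**Injectivity in sequence spaces.** The closest idea to ours is due to Flemming and Gerth (2018). For $\ell^1$ regularization in a sequence space, they show that injectivity and weak\*-to-weak continuity give a linear rate at sparse solutions. Their dictionary is discrete, so a certificate has a fixed margin and survives approximation. Neurons form a continuum, and the margin vanishes near the true neurons. We overcome this by showing that the margin has the same order as the $L^1$ error of linearizing a neuron.

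## 4 Proposed method: NPIV with weight decay

### 4.1 Unconditional moment objectives

We consider two ways to turn (1) into an objective.

**Importance weights.** Let $r^*(w|z)$ be the density of the law of $(W,Z)$ with respect to $P\times Q$, and let $\hat r$ estimate it. The objective of Kato et al. (2022) is
$$\mathcal R_n(f)=\frac1n\sum_{j=1}^n\Big(\frac1n\sum_{i=1}^n(Y_i-f(X_i))\,\hat r(W_i|Z_j)\Big)^2. \tag{2}$$

**Fourier weights.** Let $\Lambda$ be the standard normal law on $\mathbb R^{d_Z}$, and set
$$\mathcal R_n(f)=\int\big|\mathbb E_n[(Y-f(X))e^{\mathrm i\theta^\top Z}]\big|^2d\Lambda(\theta). \tag{3}$$
This is the moment loss with kernel $\exp(-|z-z'|^2/2)$ (Bierens, 1982; Zhang et al., 2023). It needs no first stage.

### 4.2 Learning with any width

Given $\lambda_n>0$, our results apply to every network $\hat f$ that satisfies
$$\mathcal R_n(\hat f)+\lambda_nR(\hat f)\le\mathcal R_n(f^*)+\lambda_nR(f^*)+O_p(\lambda_n^2). \tag{4}$$
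In particular, they apply when $\mathcal R_n$ plus $\lambda_n$ times the weight decay is minimized, to accuracy $\lambda_n^2$, over networks of any width $k_n\ge k^*$.

With Fourier weights, a convex program also gives (4). Take a $\lambda_n$-net, in $\|\cdot\|_\infty$, of the unit affine functions whose hyperplanes meet $\mathcal X$. It has $O(\lambda_n^{-d})$ elements. Moving the neurons of $f^*$ to the net does not increase $R$, and changes $\mathcal R_n^{1/2}$ by $O(\lambda_n)$. Since $\mathcal R_n(f^*)=O_p(1/n)$, the lasso over these neurons satisfies (4) whenever $n^{-1/2}=O(\lambda_n)$.

## 5 Estimation error analysis

### 5.1 From the projected MSE to the error in $f^*$

For a unit affine function $\ell$, define its distance from the true neurons by
$$\rho_j(\ell)=\min_\pm\|\ell\pm\ell_j^*\|_\infty,\qquad \rho(\ell)=\min\{1,\rho_1(\ell),\dots,\rho_{k^*}(\ell)\}.$$
Our first lemma does not involve the instrument. It holds for any arrangement of the true neurons and any signs. The proof is in Appendix A.2.

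**Lemma 1 (Certificate).** Under Assumption 2, there are $c_0\in(0,1]$ and $\phi\in C(\mathcal X)$, orthogonal to affine functions, such that $\eta(\ell)=\langle\phi,\sigma(\ell)\rangle$ satisfies
$$\eta(\ell_j^*)=\operatorname{sgn}(a_j^*)\ \text{ for all } j,\qquad |\eta(\ell)|\le1-c_0\rho(\ell)^2\ \text{ for all unit }\ell.$$

The function $\phi$ need not lie in the range of $T^*$. The next result shows that this does not matter. Call a linear space $\mathcal G$ of bounded measurable functions of $z$ *separating* if no nonzero element of $L^\infty(Q)$ is orthogonal to it. For $s\in[1,\infty]$, put $\kappa_s=(1+1/s)/2$.

**Proposition 1 (Width-free stability).** Let Assumption 2 hold, let $T^*$ be defined by any complete kernel, and let $\mathcal G$ be separating. There exist $g_1,\dots,g_N\in\mathcal G$ and $C$ with the following property. For every network $f$, the quantity
$$\mathcal E(f)=R(f)-R(f^*)+\sum_{l=1}^N|\langle T^*g_l,f-f^*\rangle|$$
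is nonnegative, and for every $s\in[1,\infty]$,
$$\|f-f^*\|_s\le C\big\{\mathcal E(f)+R(f)^{1-\kappa_s}\mathcal E(f)^{\kappa_s}\big\}. \tag{5}$$

The proof is in Appendix A.3. Under Assumption 1, the case $s=1$ gives
$$\|f-f^*\|_1\le C\big\{R(f)-R(f^*)+C'\mathcal L(f)^{1/2}\big\}.$$
Thus a network can move far from $f^*$ without violating the moment restriction only by increasing its weight decay. Moreover, finitely many unconditional moments detect the violation at all widths simultaneously.

### 5.2 Rates for NPIV

**Theorem 1.** Let (1) and Assumptions 1 and 2 hold. Let $\lambda_n\to0$ with $n^{-1/2}=O(\lambda_n)$, and let $\hat f$ satisfy (4). Suppose that one of the following holds:

(a) $\mathcal R_n$ is the Fourier objective (3).

(b) $\mathcal R_n$ is the importance weighting objective (2), $r^*$ exists and is bounded, and $\hat r$ is computed from an independent sample with $\|\hat r-r^*\|_{L^2(P\times Q)}=O_p(\lambda_n)$.

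Then, for every $s\in[1,\infty]$,
$$\|\hat f-f^*\|_s=O_p(\lambda_n^{\kappa_s}).$$
In case (a), condition (1) can be relaxed. The law of $Y$ given $(X,Z)$ may vary with $n$, provided that $\mathbb E[(Y-f^*(X))^2]$ is bounded and $\|\mathbb E[Y-f^*(X)\mid Z]\|_{L^2(Q)}=O(\lambda_n)$.

The proof is in Appendix A.4. With Fourier weights and $\lambda_n\asymp n^{-1/2}$, we get
$$\|\hat f-f^*\|_1=O_p(n^{-1/2}),\qquad \|\hat f-f^*\|_2^2=O_p(n^{-3/4}),\qquad \|\hat f-f^*\|_\infty=O_p(n^{-1/4}).$$

This has two further consequences. First, the average effect $\int f^*\pi$ of a policy with density $\pi$ is estimated at the root-$n$ rate, uniformly over all $\pi$ with a common bound. Second, an approximation error or a violation of instrument validity of size $\lambda_n$ is amplified in $L^1$ only by a constant. In general, NPIV estimators can amplify such violations without bound (Deaner, 2019).

### 5.3 Nonlinear conditional moment restrictions

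We now replace (1) by
$$\mathbb E[m(W,f^*(X))\mid Z]=0$$
for a known measurable function $m$. Let $\bar m(x,z,u)=\mathbb E[m(W,u)\mid X=x,Z=z]$.

**Assumption 3.**

(i) The function $m(w,u)$ is nondecreasing in $u$.

(ii) The density $p(x|z)$ is bounded. For $u$ in any bounded set, $m$, $\partial_u\bar m$ and $\partial_u^2\bar m$ are uniformly bounded.

(iii) The kernel $q(x|z)=\partial_u\bar m(x,z,f^*(x))\,p(x|z)$ is complete.

(iv) For a known $B\ge\|f^*\|_\infty$, the only Lipschitz solution of the restriction with $\|f\|_\infty\le B$ is $f^*$.

Quantile IV has $m(W,u)=1\{Y\le u\}-\alpha$. In that case, $q(x|z)$ is the conditional density of $(Y,X)$ given $Z=z$, evaluated at $(f^*(x),x)$.

**Theorem 2.** Let Assumptions 2 and 3 hold. Define $\mathcal R_n$ by (3) with $m(W,f(X))$ in place of $Y-f(X)$. If $\lambda_n\asymp n^{-1/2}$, $\|\hat f\|_\infty\le B$, and $\hat f$ satisfies (4), then $\|\hat f-f^*\|_s=O_p(n^{-\kappa_s/2})$ for every $s\in[1,\infty]$.

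The proof is in Appendix A.5. It needs no condition comparing the nonlinear remainder with the derivative. For $h=f-f^*$, the remainder is at most $C\|h\|_\infty\|h\|_1$, and Proposition 1 controls $\|h\|_1$ linearly.

## 6 Lower bounds and comparison with other estimators

Fix the law of $(X,Z)$ and a reference function $f_0$. Following Chen and Reiss (2011), let $\mathbb P_f$ be the law of the sample when
$$Y=f_0(X)+T(f-f_0)(Z)+\xi,\qquad \xi\sim N(0,1)\text{ independent of }(X,Z).$$
Under $\mathbb P_f$, model (1) holds with structural function $f$.

We call the design *smooth* if every derivative of $p(x|z)$ in $x$ is bounded uniformly in $(x,z)$. The example of Section 2 is smooth when $p_0$ is. An estimator is *linear* if it has the form $\sum_iY_i\omega_{n,i}$, where $\omega_{n,i}\in L^1(\mathcal X)$ depends only on $(X_j,Z_j)_{j\le n}$. Sieve two-stage least squares and kernel IV are linear when their tuning does not use the outcomes.

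**Theorem 3.** Let Assumptions 1 and 2 hold.

(a) *Local optimality.* Let $k^*\ge1$ and $f_0=f^*$. There are networks $f_n$ with $k^*+1$ neurons and $R(f_n)=R(f^*)$ such that, for all large $n$, all $s\in[1,\infty]$ and every estimator $\tilde f$,
$$\max_{f\in\{f^*,f_n\}}\mathbb P_f\big(\|\tilde f-f\|_s\ge cn^{-\kappa_s/2}\big)\ge\tfrac14.$$
The estimator of Theorem 1(a) with $\lambda_n\asymp n^{-1/2}$ attains this rate under both laws. Moreover, $\|f_n-f^*\|_2^2/\mathcal L(f_n)\to\infty$.

(b) *A slack norm constraint is not enough.* Let the design be smooth, let (1) hold, and let $\alpha,\epsilon>0$. There are networks $f_n$ of bounded width such that, for Fourier weights and large $n$,
$$R(f_n)\le R(f^*)+\epsilon,\qquad \mathcal R_n(f_n)=\mathcal R_n(f^*)+o_p(1/n),\qquad \|f_n-f^*\|_1\ge cn^{-\alpha}.$$
With $f_0=f^*$, the total variation distance between $\mathbb P_{f_n}$ and $\mathbb P_{f^*}$ tends to zero.

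(c) *Linear estimators.* Let the design be smooth, let $f_0=0$, and put $f_b(x)=\sigma(x_1-b)$. For any sequence of linear estimators $\tilde f$, the following set is meager:
$$\big\{b\in(-1,1):\ \|\tilde f-f_b\|_1=O_p(n^{-\alpha})\text{ under }\mathbb P_{f_b}\text{ for some }\alpha>0\big\}.$$

The proof is in Appendix B. Part (a) shows that $\tau=\infty$ for any class that allows one true neuron to be split in two. Part (b) shows that no estimator has a polynomial rate uniformly over a ball of networks, so the constant in Theorem 1 must depend on $f^*$. In contrast to part (c), weight decay attains the root-$n$ $L^1$ rate at every $f_b$.

The perturbations in (a) and (b) are those used for overfitted mixtures (Chen, 1995; Heinrich and Kahn, 2018). Part (c) combines the Baire category argument with the convex hull argument for linear estimators (Donoho et al., 1990; Kim et al., 2025).

## 7 Conclusion

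When the structural function is a finite two-layer ReLU network and the instrument is complete in the sense of Definition 1, weight decay makes both the fitted width and the degree of ill-posedness irrelevant to the exponent of the convergence rate. We have not treated deeper networks or proved that gradient descent reaches (4). Explicit constants for particular designs also remain to be found.

## A Proofs in Section 5

### A.1 Mathematical tools

**Maximal inequality** (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Let $\mathcal A$ be a VC-subgraph class with envelope $A$, and let $\omega$ be a fixed function of one observation. Then
$$\mathbb E\sup_{a\in\mathcal A}|(\mathbb E_n-\mathbb E)[\omega a]|\le C\big(\mathbb E[\omega^2A^2]/n\big)^{1/2}, \tag{6}$$
where $C$ depends only on the VC index. We apply this only to classes whose subgraphs are Boolean combinations of a bounded number of half-spaces. Such classes are VC.

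**Contraction** (Ledoux and Talagrand, 1991, Theorem 4.12). Let $\zeta_i$ be independent random signs, and let $\varphi_i$ be $L_i$-Lipschitz with $\varphi_i(0)=0$. For any bounded $\mathcal U\subset\mathbb R^n$,
$$\mathbb E\sup_{u\in\mathcal U}\Big|\sum_i\zeta_i\varphi_i(u_i)\Big|\le2\,\mathbb E\sup_{u\in\mathcal U}\Big|\sum_i\zeta_iL_iu_i\Big|. \tag{7}$$

**Lemma 2.** If $T^*$ is defined by a complete kernel $q$ and $\mathcal G$ is separating, then $T^*\mathcal G$ is dense in $C(\mathcal X)$.

*Proof.* Each $T^*g$ is continuous by dominated convergence. Suppose that a finite signed measure $\nu$ annihilates $T^*\mathcal G$. By Fubini's theorem, the bounded function $z\mapsto\int q(x|z)\,d\nu(x)$ is orthogonal to $\mathcal G$, so it vanishes almost everywhere. Completeness gives $\nu=0$. The Hahn–Banach and Riesz theorems finish the proof. ∎

### A.2 Proof of Lemma 1

If $k^*=0$, take $\phi=0$ and $c_0=1$. Suppose that $k^*\ge1$, and let $w_j=\nabla\ell_j^*$.

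**Step (i): Thin bumps on the true hyperplanes.** For each $j$, choose an interior point $x_j$ of $\mathcal X$ that lies on the $j$th true hyperplane and on no other. Choose $\delta\in(0,1]$ so that each closed ball $\mathbb B(x_j,\delta)$ lies in the interior of $\mathcal X$, and $|\ell_i^*|\ge\delta$ on that ball for all $i\ne j$.

Let $\Psi(x)=c_d(1-|x|^2)_+^3$, which is $C^2$. Choose $c_d$ so that the integral of $\Psi$ over a hyperplane at distance $|t|$ from the origin is
$$F(t)=(1-t^2)_+^{(d+5)/2}.$$
For $\epsilon\in(0,1/2]$, let $A_j=I-(1-\epsilon)w_jw_j^\top$, and set
$$\psi_j(x)=\delta^{1-d}\,\Psi\big(A_j^{-1}(x-x_j)/\delta\big),\qquad \phi=\sum_j\operatorname{sgn}(a_j^*)\,\nabla^2\psi_j,$$
where $\nabla^2$ is the Laplacian. Each $\psi_j$ is supported in $\mathbb B(x_j,\delta)$. Hence $\phi$ is continuous and orthogonal to affine functions.

Let $\ell$ be unit with gradient $w$, and let $\gamma\in[0,\pi/2]$ be the angle between the lines spanned by $w$ and $w_j$. Green's formula and a linear change of variables give
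$$\eta_j(\ell):=\langle\nabla^2\psi_j,\sigma(\ell)\rangle=\int_{\{\ell=0\}}\psi_j=\frac\epsilon\beta\,F\Big(\frac{\ell(x_j)}{\delta\beta}\Big), \tag{8}$$
where
$$\beta=|A_jw|=(\epsilon^2\cos^2\gamma+\sin^2\gamma)^{1/2}\in[\epsilon,1].$$
In particular, $0\le\eta_j\le1$ and $\eta_j(\ell_j^*)=1$.

**Step (ii): Three bounds.** Orient $\ell$ so that $w^\top w_j\ge0$. Then $|w-w_j|\le\sqrt2\sin\gamma$. The cube has diameter $2\sqrt d$, so
$$\rho_j(\ell)\le|\ell(x_j)|+3\sqrt d\,\sin\gamma. \tag{9}$$

First, $\epsilon\le1/2$ gives $\epsilon/\beta\le(1+3\sin^2\gamma)^{-1/2}\le1-\frac12\sin^2\gamma$. Also, $\delta\beta\le1$ implies that the factor $F$ in (8) is at most $(1-\ell(x_j)^2)_+$. Together with (9), these yield
$$\eta_j(\ell)\le1-c\min\{1,\rho_j(\ell)^2\}. \tag{10}$$

Second, if $\eta_j(\ell)>0$, then $|\ell(x_j)|\le\beta$. Since $\sin\gamma\le\beta$, inequality (9) gives $\rho_j(\ell)\le4\sqrt d\,\beta$. Therefore, in all cases,
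$$\eta_j(\ell)\le4\sqrt d\,\epsilon/\rho_j(\ell). \tag{11}$$

Third, if $\rho_j(\ell)<\delta$, then $\ell$ does not vanish on $\mathbb B(x_i,\delta)$ for $i\ne j$. Hence $\eta_i(\ell)=0$ for all $i\ne j$.

**Step (iii): Conclusion.** We have $\eta=\sum_j\operatorname{sgn}(a_j^*)\eta_j$. If $\rho_j(\ell)<\delta$ for some $j$, only the $j$th term remains. This gives $\eta(\ell_j^*)=\operatorname{sgn}(a_j^*)$, and (10) gives the required bound. Otherwise, (11) gives $|\eta(\ell)|\le4\sqrt d\,k^*\epsilon/\delta$, which is at most $1/2$ for small $\epsilon$. As $\rho\le1$, the lemma follows. ∎

### A.3 Proof of Proposition 1

Write $f=\ell_0+\sum_ia_i\sigma(\ell_i)$ in reduced form, and put
$$h=f-f^*,\qquad \Delta=R(f)-R(f^*),\qquad D=\sum_i|a_i|\rho(\ell_i)^2.$$

**Step (i): Weight decay controls $D$.** Lemma 1 gives $\langle\phi,f^*\rangle=R(f^*)$. It also gives
$$c_0D\le\sum_i\big(|a_i|-a_i\eta(\ell_i)\big)=R(f)-\langle\phi,f\rangle=\Delta-\langle\phi,h\rangle. \tag{12}$$

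**Step (ii): $D$ controls the distance to a fixed finite-dimensional space.** Let $V\subset L^\infty(\mathcal X)$ be spanned by the affine functions and the functions $\ell\cdot1\{\ell_j^*>0\}$, with $\ell$ affine and $j\le k^*$. Then $V$ is finite-dimensional and contains $f^*$. Put
$$d_*(x)=\min\{1,|\ell_1^*(x)|,\dots,|\ell_{k^*}^*(x)|\}.$$
The set $\{d_*\le t\}$ has volume at most $Ct$ for $0<t\le1$.

Consider a neuron $\sigma(\ell)$ of $f$. Suppose first that $\rho(\ell)<1$. Changing the sign of $\ell$ alters only the affine term of $f$, so we may assume that $\rho(\ell)=\|\ell-\ell_j^*\|_\infty$ for some $j$. Define
$$e_\ell=\sigma(\ell)-\ell\cdot1\{\ell_j^*>0\}.$$
This vanishes unless $\ell\,\ell_j^*\le0$, and at such points both $|\ell|$ and $|\ell_j^*|$ are at most $\rho(\ell)$.

If $\rho(\ell)=1$, define $e_\ell=\sigma(\ell)$. This is bounded by $2\sqrt d$, because the hyperplane of $\ell$ meets $\mathcal X$.

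In both cases,
$$|e_\ell|\le C\rho(\ell)\,1\{d_*\le\rho(\ell)\},\qquad\text{so}\qquad\|e_\ell\|_s\le C\rho(\ell)^{2\kappa_s}. \tag{13}$$
We obtain $h=v+e$, with $v\in V$ and $e=\sum_ia_ie_{\ell_i}$. Hölder's inequality gives
$$\|e\|_1\le CD,\qquad\|e\|_s\le CR(f)^{1-\kappa_s}D^{\kappa_s}. \tag{14}$$

**Step (iii): Completeness controls $V$.** By Lemma 2, the functionals $\langle T^*g,\cdot\rangle$ with $g\in\mathcal G$ separate the points of $V$. Since $V$ is finite-dimensional, there are $g_1,\dots,g_{N-1}\in\mathcal G$ such that
$$\|v'\|_\infty\le\sum_{l<N}|\langle T^*g_l,v'\rangle|\quad\text{for all }v'\in V.$$
Put $S=\sum_{l<N}|\langle T^*g_l,h\rangle|$. Each $T^*g_l$ is bounded, so (14) gives
$$\|v\|_\infty\le S+CD,\qquad\|h\|_1\le C_1(S+D), \tag{15}$$
where $C_1$ does not depend on $f$.

**Step (iv): Absorbing the approximation error.** By Lemma 2, choose $g_N\in\mathcal G$ with $\|T^*g_N-\phi\|_\infty\le c_0/(2C_1)$. Then (12) and (15) give
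$$c_0D\le\Delta+|\langle T^*g_N,h\rangle|+\tfrac{c_0}2(S+D).$$
Add $c_0S$ to both sides and use $c_0\le1$. This gives $\frac{c_0}2(S+D)\le\mathcal E(f)$. Hence $\mathcal E(f)\ge0$ and
$$\|v\|_\infty+D\le C\mathcal E(f). \tag{16}$$
Combining (14) and (16) proves (5). ∎

### A.4 Proof of Theorem 1

Write $\lambda=\lambda_n$. Let $\mathcal A$ consist of $1,x_1,\dots,x_d$ and all neurons $\sigma(\ell)$ with $\ell$ unit and $\{\ell=0\}$ meeting $\mathcal X$. This class is uniformly bounded and VC-subgraph.

**Lemma 3.** In both cases of Theorem 1, $\mathcal R_n(f^*)=O_p(\lambda^2)$. There is also a separating space $\mathcal G$ such that each $g\in\mathcal G$ has a random linear functional $\Gamma_g$ satisfying
$$|\Gamma_g(f-f^*)|\le C_g\big\{\mathcal R_n(f)^{1/2}+\mathcal R_n(f^*)^{1/2}\big\}\ \text{ for all }f,$$
$$\sup_{a\in\mathcal A}|\Gamma_g(a)-\langle T^*g,a\rangle|=O_p(\lambda).$$

*Proof. Case (a).* Splitting the second moment into squared mean and variance gives
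$$\mathbb E\,\mathcal R_n(f^*)\le\|\mathbb E[Y-f^*(X)\mid Z]\|_{L^2(Q)}^2+\mathbb E[(Y-f^*(X))^2]/n=O(\lambda^2).$$
This also covers the relaxed form of (1).

Let $\mathcal G$ consist of the functions $g(z)=\operatorname{Re}\int b(\theta)e^{\mathrm i\theta^\top z}\,d\Lambda(\theta)$, with $b$ bounded, measurable and complex. If $u$ is orthogonal to $\mathcal G$, the Fourier transform of $u\,dQ$ vanishes, so $u=0$. Thus $\mathcal G$ is separating.

Set $\Gamma_g(a)=\mathbb E_n[g(Z)a(X)]$. By the Cauchy–Schwarz inequality,
$$|\mathbb E_n[g(Z)(Y-f(X))]|\le\|b\|_\infty\mathcal R_n(f)^{1/2}. \tag{17}$$
This gives the first bound on $\Gamma_g$, and (6) gives the second.

*Case (b).* Put $G^2=n^{-2}\sum_{i,j}(\hat r-r^*)^2(W_i|Z_j)$. The pair $(W_i,Z_j)$ has law $P\times Q$ if $i\ne j$, and has density $r^*$ with respect to $P\times Q$ if $i=j$. Hence
$$\mathbb E[G^2\mid\hat r]\le(1+\|r^*\|_\infty)\|\hat r-r^*\|^2_{L^2(P\times Q)},$$
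and $G=O_p(\lambda)$.

Given $Z_j$, the variables $\varepsilon_ir^*(W_i|Z_j)$ with $i\ne j$ are independent and centered, by (1). So the objective (2), evaluated at $f^*$ with $r^*$ in place of $\hat r$, has mean $O(1/n)$. Replacing $r^*$ by $\hat r$ changes its square root by at most $(\mathbb E_n[\varepsilon^2])^{1/2}G$. Therefore $\mathcal R_n(f^*)=O_p(\lambda^2)$.

Let $\mathcal G$ be the space of all bounded measurable functions, and define
$$\Gamma_g(a)=\frac1n\sum_ia(X_i)\hat g_i,\qquad\hat g_i=\frac1n\sum_jg(Z_j)\hat r(W_i|Z_j).$$
The first bound follows from the Cauchy–Schwarz inequality in $j$.

For the second, put $\bar g(w)=\int g(z)r^*(w|z)\,dQ(z)$. Given $W_i$, the bounded variables $g(Z_j)r^*(W_i|Z_j)$ with $j\ne i$ are independent with mean $\bar g(W_i)$. Consequently,
$$\frac1n\sum_i|\hat g_i-\bar g(W_i)|\le\|g\|_\infty G+O_p(n^{-1/2}).$$
Since $\mathbb E[a(X)\bar g(W)]=\langle T^*g,a\rangle$, the second bound follows from (6). ∎

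We now prove the theorem. Take $g_1,\dots,g_N$ from Proposition 1, and write
$$\hat h=\hat f-f^*,\qquad U=\mathcal R_n(\hat f)^{1/2},\qquad\Delta=R(\hat f)-R(f^*),\qquad\mathcal E=\mathcal E(\hat f).$$

**Step (i): Basic inequality.** Lemma 3 and (4) give
$$U^2+\lambda\Delta\le O_p(\lambda^2). \tag{18}$$
In particular, $\Delta\le O_p(\lambda)$ and $R(\hat f)=O_p(1)$.

**Step (ii): Bound on $\mathcal E$.** The function $\hat h$ is a linear combination of elements of $\mathcal A$. The absolute coefficients of its neurons sum to at most $R(\hat f)+R(f^*)$. Its affine part therefore has $L^1$ norm at most $\|\hat h\|_1+C\{R(\hat f)+R(f^*)\}$. By (5), all the absolute coefficients sum to at most $O_p(1)+C\mathcal E$. Applying Lemma 3 to $g_1,\dots,g_N$ gives
$$\mathcal E\le\Delta+CU+O_p(\lambda)(1+\mathcal E).$$
Since $\lambda\to0$, with probability tending to one,
$$\mathcal E/2\le\Delta+CU+O_p(\lambda). \tag{19}$$

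**Step (iii): Conclusion.** By (18),
$$\Delta+CU\le CU-U^2/\lambda+O_p(\lambda)\le C^2\lambda/4+O_p(\lambda).$$
Hence $\mathcal E=O_p(\lambda)$, and (5) proves the theorem. ∎

### A.5 Proof of Theorem 2

Define $T^*$ with the kernel $q$ of Assumption 3. Let $\mathcal G$ be the Fourier space from Lemma 3, and take $\mathcal E(\cdot)$ from Proposition 1. Keep the notation $\hat h,U,\Delta,\mathcal E$, and put
$$M_g(f)=\mathbb E[g(Z)m(W,f(X))],\qquad\hat M_g(f)=\mathbb E_n[g(Z)m(W,f(X))].$$
Since $m$ is bounded, $\mathbb E\,\mathcal R_n(f^*)=O(1/n)$. Thus (18) holds, and it implies $U=o_p(1)$. As in (17), $|\hat M_g(\hat f)|\le C_gU$.

**Step (i): Consistency.** The networks with $\|f\|_\infty\le B$ and $R(f)\le R(f^*)+1$ are uniformly Lipschitz. Their closure $\mathcal K$ in $C(\mathcal X)$ is therefore compact. It contains $\hat f$ with probability tending to one.

By monotonicity, a finite $\epsilon$-net $\{f_i\}$ of $\mathcal K$ yields brackets
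$$[\,m(W,f_i(X)-\epsilon),\ m(W,f_i(X)+\epsilon)\,]$$
of mean width at most $C\epsilon$. Treating the positive and negative parts of $g$ separately, we get $\sup_{\mathcal K}|\hat M_g-M_g|=o_p(1)$. Hence $M_g(\hat f)=o_p(1)$ for every $g\in\mathcal G$.

Each $M_g$ is continuous on $\mathcal K$. By Assumption 3(iv), their only common zero is $f^*$. So for each $\epsilon>0$ there are finitely many $g$ for which $\sum_g|M_g|$ is bounded away from zero on the compact set $\{f\in\mathcal K:\|f-f^*\|_\infty\ge\epsilon\}$. It follows that $\|\hat h\|_\infty=o_p(1)$, and then $\mathcal E=o_p(1)$.

**Step (ii): Linearization.** Taylor's theorem and (5) give
$$|M_g(\hat f)-\langle T^*g,\hat h\rangle|\le C\|\hat h\|_\infty\|\hat h\|_1=o_p(1)\,\mathcal E. \tag{20}$$

**Step (iii): Local fluctuations.** For $n^{-1/2}\le t\le1$, let $\mathcal F_t$ be the set of networks with $\mathcal E(f)\le t$ and $R(f)\le R(f^*)+1$. We claim that, for bounded $g$,
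$$\mathbb E\sup_{f\in\mathcal F_t}|\hat M_g(f)-M_g(f)|\le Ct^{1/2}n^{-1/4}. \tag{21}$$
We may assume that $g\ge0$. By (5), there is $C_2\ge1$ such that $\|f-f^*\|_\infty\le C_2\sqrt t$ on $\mathcal F_t$.

Set $\delta=t^{1/2}n^{-1/4}$, which lies in $[n^{-1/2},\sqrt t]$, and define
$$m^\pm(w,u)=\delta^{-1}\int_0^\delta m(w,u\pm y)\,dy.$$
Then $m^-\le m\le m^+$, and $\mathbb E[(m^+-m^-)(W,f(X))]\le C\delta$. At a cost of $C\delta$, it thus suffices to prove (21) with $m^\pm$ in place of $m$. For $m^\pm$, the deviation at $f^*$ has mean absolute value at most $Cn^{-1/2}\le C\delta$, so it remains to bound the increments.

On $|u|\le C_2\sqrt t$, the map $u\mapsto m^\pm(W,f^*(X)+u)$ is Lipschitz with constant $L/\delta$, where
$$L=m\big(W,f^*(X)+2C_2\sqrt t\big)-m\big(W,f^*(X)-2C_2\sqrt t\big).$$
Assumption 3(ii) gives $\mathbb E[L^2\mid X]\le C\,\mathbb E[L\mid X]\le C\sqrt t$. By symmetrization and (7), the expected supremum of the increments is at most
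$$\frac C\delta\,\mathbb E\sup_{f\in\mathcal F_t}\big|\mathbb E_n[\zeta L\,(f-f^*)(X)]\big|. \tag{22}$$

To bound this, use the decomposition of Appendix A.3:
$$f-f^*=v+\sum_ia_i\big(\rho(\ell_i)^2+t\big)\tilde e_{\ell_i},\qquad\tilde e_\ell=\frac{e_\ell}{\rho(\ell)^2+t}.$$
By (16), both $\|v\|_\infty$ and $\sum_i|a_i|(\rho(\ell_i)^2+t)$ are at most $Ct$.

The functions $\tilde e_\ell$ form a VC-subgraph class whose index is bounded independently of $t$. By (13), this class has envelope $A=C/(\sqrt t+d_*)$. The volume bound for $\{d_*\le\cdot\}$ gives $\int A^2\le C/\sqrt t$, so $\mathbb E[L^2A^2]\le C$.

Now (6) bounds the contribution of the neurons to the expectation in (22) by $Ct/\sqrt n$. The contribution of $v$ satisfies the same bound, because $V$ is finite-dimensional. The total is $C\delta+Ct/(\delta\sqrt n)\le C\delta$, which proves (21).

**Step (iv): Conclusion.** Let $t_j=2^jn^{-1/2}$ for $j\ge0$, and define
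$$J=\sum_{j:\,t_j\le1}t_j^{-3/4}n^{1/8}\sup_{\mathcal F_{t_j}}|\hat M_g-M_g|.$$
By (21), $\mathbb E J\le C\sum_j2^{-j/4}$, so $J=O_p(1)$.

With probability tending to one, $\hat f\in\mathcal F_{t_j}$ for some $t_j\le\min\{1,2\mathcal E+n^{-1/2}\}$. For any fixed $\epsilon>0$, Young's inequality then gives
$$|\hat M_g(\hat f)-M_g(\hat f)|\le Jn^{-1/8}(2\mathcal E+n^{-1/2})^{3/4}\le\epsilon\mathcal E+O_p(n^{-1/2}).$$
Take $\epsilon=1/(4N)$ and sum over $g_1,\dots,g_N$. Together with (20) and $|\hat M_g(\hat f)|\le C_gU$, this gives (19). Step (iii) of Appendix A.4 finishes the proof. ∎

## B Proof of Theorem 3

The Gaussian form of the experiment gives
$$\mathrm{KL}(\mathbb P_{f'},\mathbb P_{f''})=\tfrac n2\|T(f'-f'')\|_{L^2(Q)}^2.$$
If this is at most $1/2$, Pinsker's inequality and Le Cam's two-point bound (Tsybakov, 2009, Chapter 2) show that every estimator satisfies
$$\max_{f\in\{f',f''\}}\mathbb P_f\big(\|\tilde f-f\|_s\ge\|f'-f''\|_s/2\big)\ge\tfrac14. \tag{23}$$

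**Part (a).** Replace $\sigma(\ell_1^*)$ in $f^*$ by $\{\sigma(\ell_1^*+\delta)+\sigma(\ell_1^*-\delta)\}/2$, and call the result $f_n$. For small $\delta$, it has $k^*+1$ neurons and $R(f_n)=R(f^*)$. Also,
$$f_n-f^*=\tfrac12a_1^*\,(\delta-|\ell_1^*|)_+.$$
Hence $\|f_n-f^*\|_s\asymp\delta^{2\kappa_s}$ and $\|T(f_n-f^*)\|_\infty\le C\delta^2$.

Taking $\delta=cn^{-1/4}$ in (23) gives the lower bound. The ratio $\|f_n-f^*\|_2^2/\mathcal L(f_n)$ is at least $c/\delta$, so it diverges. Under $\mathbb P_{f_n}$, we have $\mathbb E[Y-f^*(X)\mid Z]=O(n^{-1/2})$. The relaxed form of Theorem 1(a) and the triangle inequality therefore give the matching upper bound.

**A perturbation for smooth designs.** For an integer $M\ge2$ and $[b,b+M\delta]\subset(-1,1)$, put
$$h_\delta(x)=\sum_{j=0}^M(-1)^j\binom Mj\sigma(x_1-b-j\delta).$$
This equals $\delta H((x_1-b)/\delta)$ for a fixed nonzero function $H$ supported on $[0,M]$.

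Moreover, $Th_\delta(z)$ is, up to sign, an $M$th finite difference of $b\mapsto\int\sigma(x_1-b)p(x|z)\,dx$. The second derivative of this map is the conditional density of $X_1$ at $b$. For a smooth design, it follows that
$$\|h_\delta\|_1\asymp\delta^2,\qquad\|h_\delta\|_\infty\le C\delta,\qquad\|Th_\delta\|_\infty\le C\delta^M. \tag{24}$$

**Part (b).** Take $M\ge2$ with $M>1/\alpha$. Let $b=0$, $\delta=n^{-\alpha/2}$ and $f_n=f^*+\epsilon2^{-M}h_\delta$. The width is at most $k^*+M+1$, and $R(f_n)\le R(f^*)+\epsilon$. By (24), $\|f_n-f^*\|_1\asymp n^{-\alpha}$ and $\|Th_\delta\|_\infty=o(n^{-1/2})$. The latter shows that the divergence, and hence the total variation distance, tends to zero.

Finally,
$$\mathbb E\int\big|\mathbb E_n[h_\delta(X)e^{\mathrm i\theta^\top Z}]\big|^2d\Lambda(\theta)\le\|Th_\delta\|_\infty^2+\|h_\delta\|_\infty^2/n=o(1/n).$$
So $\mathcal R_n(f_n)^{1/2}-\mathcal R_n(f^*)^{1/2}=o_p(n^{-1/2})$. Since $\mathcal R_n(f^*)=O_p(1/n)$, the claim follows.

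**Part (c).** Realize all the laws $\mathbb P_f$ on one probability space through $Y=Tf(Z)+\xi$. For a linear estimator, the error $\tilde f-f$ is then an affine and $L^1$-continuous function of $f$. For integers $M\ge2$ and $K\ge1$, let $E_{M,K}$ be the set of $b\in(-1,1)$ such that
$$\mathbb P_{f_b}\big(\|\tilde f-f_b\|_1>Kn^{-2/M}\big)\le\frac1{8(M+1)}\quad\text{for all }n\ge K.$$
By Fatou's lemma, $E_{M,K}$ is closed in $(-1,1)$. Every $b$ at which the error is $O_p(n^{-\alpha})$ for some $\alpha>0$ belongs to one of these sets. It therefore suffices to show that each has empty interior.

Suppose that $E_{M,K}$ contains an open interval around $b$. Take $\delta=cn^{-1/(2M)}$, and define
$$f_+=2^{1-M}\sum_{j\text{ even}}\binom Mjf_{b+j\delta},\qquad f_-=2^{1-M}\sum_{j\text{ odd}}\binom Mjf_{b+j\delta}.$$
For large $n$, both are convex combinations of neurons indexed by $E_{M,K}$. The error is affine in $f$, so a union bound shows that the error at each of $f_\pm$ exceeds $Kn^{-2/M}$ with probability at most $1/8$.

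On the other hand, $f_+-f_-=2^{1-M}h_\delta$. By (24), the divergence between $\mathbb P_{f_+}$ and $\mathbb P_{f_-}$ is at most $1/2$ when $c$ is small, while $\|f_+-f_-\|_1\asymp n^{-1/M}$. For large $n$, this contradicts (23). ∎
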